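\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfu}{\mathbf{u}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{A Short Convergence Proof for the Chebyshev Approximation to the $\chi^2$ Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEcompsoctitleabstractindextext{%
\begin{abstract}
We give a short proof of the theorem of Li, Lebanon and Sminchisescu that their Chebyshev approximation to the $\chi^2$ kernel has error at most $C/N$ on normalized histograms. One generating function shows that the series represents the kernel, and one telescoping sum bounds its tail. The proof yields $C=\log n$ for histograms with $n$ bins. The original statement leaves $C$ unspecified. We show that it fails if $C$ is required to be independent of $n$, and that the order $\log n$ is the best possible.
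\end{abstract}}
\maketitle

\section{Introduction}
The $\chi^2$ kernel is a standard measure of similarity between histograms. To use it with linear learning methods, one replaces each bin by a few features whose inner products approximate the kernel. An error bound then tells how many features are needed.

Li, Lebanon and Sminchisescu~\cite{LLS} study two such feature maps. Their \emph{direct} approximation converges geometrically at each point. This follows by iterating one algebraic identity, an argument that we recall but do not claim to improve. Their \emph{Chebyshev} approximation takes much more work, and its $C/N$ error bound is the only result that they state as a theorem~\cite[Theorem~1]{LLS}. That theorem is our subject.

The original proof takes the Fourier transform of the hyperbolic secant, changes variables, and expands two functions in cosine series. It finds the first coefficient by computer algebra and the others by three integrations by parts. It then quotes a result on the decay of Fourier coefficients. This last step has a gap. The function $\cos(\frac1\pi\log x\,\log\tan\frac z2)$ is said to be absolutely continuous, but for $0<x<1$ it has no limit as $z\to0$. The dependence of the estimate on $x$ is also left untracked.

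We work instead from the recurrence by which the features are computed. Up to normalization, it is the recurrence for the Taylor coefficients of $x^{(2/\pi)\arctan z}$. Parseval's identity then recovers the kernel, and the one integral that appears cancels without being evaluated. The same recurrence bounds the tail by elementary algebra, so no smoothness theory is needed. The proof uses no result of~\cite{LLS}.

Section 2 reviews earlier work, and Section 3 fixes the notation and the statement. Section 4 contains the whole proof. Section 5 shows that the constant has the right order, and Section 6 concludes.

\section{Related Work}
Vedaldi and Zisserman~\cite{VZ} built features for the $\chi^2$ kernel by sampling its Fourier representation. The Chebyshev series was introduced in~\cite{CVPR} and is treated again in~\cite{LLS}. We know of no proof of its rate besides the one by its authors. Parseval's identity and the final Cauchy--Schwarz step are common to their argument and ours. The error formula of the direct approximation belongs to the theory of low-rank approximation of the Cauchy kernel; see~\cite{Moussa} and its references.

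Our generating function is classical. After a change of variables it generates the Mittag-Leffler polynomials~\cite{Bateman}, a limiting case of the Meixner--Pollaczek family. Kaijser~\cite{Kaijser} and Araaya~\cite{Araaya} study these polynomials on a strip, where the hyperbolic secant arises as the Poisson kernel. Bizeul and Klartag~\cite{BK} combine a closely related generating function with Parseval's identity and the map $\arctan$ from the disk to a strip, in order to obtain rates of weighted polynomial approximation.

Bounding the solution of a three-term recurrence through differences of consecutive Tur\'an determinants is an established technique for orthogonal polynomials; see~\cite{MN,DN} and~\cite[Section~3]{BS}. Our contribution is to apply these tools to the $\chi^2$ features, and to determine how the error depends on the number of bins.

\section{The $\chi^2$ Kernel and its Two Series}
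Logarithms are natural and $j=\sqrt{-1}$. A histogram is a vector $\bfx\in[0,1]^n$ with $\sum_i x_i=1$. Its entropy is $H(\bfx)=\sum_i x_i\log(1/x_i)$, where empty bins contribute $0$. By concavity of the logarithm, $H(\bfx)\le\log n$. The kernel is
\begin{equation*}
K(\bfx,\bfy)=\sum_{i=1}^n k_0(x_i,y_i),\qquad k_0(x,y)=\frac{2xy}{x+y},
\end{equation*}
with $k_0(0,0)=0$.

Given parameters $\kappa_1,\kappa_2,\ldots>0$, the direct features are
\begin{equation*}
c_q(x)=B_{q-1}(x)\frac{2\sqrt{\kappa_q}\,x}{x+\kappa_q},\qquad
B_q(x)=\prod_{m=1}^q\frac{x-\kappa_m}{x+\kappa_m}.
\end{equation*}
The argument of~\cite{LLS} for them is as follows. Put $R_q=B_q(x)B_q(y)k_0(x,y)$. The identity $(x+\kappa)(y+\kappa)-(x-\kappa)(y-\kappa)=2\kappa(x+y)$ gives $R_{q-1}-R_q=c_q(x)c_q(y)$. Hence the error after $N$ terms is exactly $R_N$, which decays geometrically for fixed $x,y>0$ when the parameters are equal.

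The Chebyshev features of~\cite{LLS} are defined, for $x>0$ and $t=\frac1\pi\log x$, by
\begin{equation}\label{eq:def}
\begin{gathered}
d_0(x)=\frac{2x}{1+x},\qquad d_1(x)=-\sqrt2\,t\,d_0(x),\\
q\,d_q(x)=(-1)^q\,2t\,d_{q-1}(x)+(q-2)\,d_{q-2}(x)
\end{gathered}
\end{equation}
for $q\ge2$. By continuity we set $d_q(0)=0$. The approximation of order $N$ is
\begin{equation*}
K_N(\bfx,\bfy)=\sum_{i=1}^n\sum_{q=0}^N d_q(x_i)\,d_q(y_i).
\end{equation*}
The theorem to be proved says that $|K-K_N|\le C/N$, with $C$ independent of $N$ and of the two histograms.

In~\cite{LLS} the inner sum is printed as starting from $1$. The term $q=0$ must be included, since for $n=1$ it is the only nonzero term.

\section{The Chebyshev Approximation from a Generating Function}
For $|z|<1$, let
\begin{equation*}
w(z)=\frac2\pi\arctan z=\frac1{\pi j}\log\frac{1+jz}{1-jz}.
\end{equation*}
The last fraction has positive real part, and we take the principal logarithm, so $|\mathrm{Re}\,w|<\frac12$. For every $x>0$, define real numbers $p_q(x)$ by
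\begin{equation*}
x^{w(z)}=e^{2t\arctan z}=\sum_{q\ge0}p_q(x)z^q .
\end{equation*}
This function solves $(1+z^2)f'=2tf$ with $f(0)=1$. Comparing coefficients gives $p_0=1$ and, with $p_{-1}=0$,
\begin{equation}\label{eq:rec}
(q+1)p_{q+1}+(q-1)p_{q-1}=2t\,p_q\qquad(q\ge0).
\end{equation}
The signs $\sigma_q=(-1)^{q(q+1)/2}$ satisfy $\sigma_q=(-1)^q\sigma_{q-1}=-\sigma_{q-2}$, so $\sigma_qp_q$ obeys the recurrence in~\eqref{eq:def}. In that recurrence the term of index $0$ has coefficient zero, so the term of index $1$ determines all later ones. Since $\sigma_1p_1=-2t$, we get
\begin{equation}\label{eq:dp}
d_q(x)=\sigma_q\frac{\sqrt2\,x}{1+x}\,p_q(x)\qquad(q\ge1).
\end{equation}

\subsection{Exactness of the Series}
\begin{lemma}\label{lem:exact}
For $x,y\ge0$ we have $\sum_{q\ge0}d_q(x)d_q(y)=k_0(x,y)$. In particular, $\sum_{q\ge0}d_q(x)^2=x$.
\end{lemma}
\begin{proof}
We may assume $x,y>0$. At $z=e^{j\theta}\ne\pm j$ we have $\frac{1+jz}{1-jz}=\frac{j\cos\theta}{1+\sin\theta}$. The boundary values of $w$ are therefore $\pm\frac12+jv(\theta)$ with $v$ real, and the reflection $\theta\mapsto\pi-\theta$ reverses the sign $\pm$ while preserving $v$. Write $\langle\cdot\rangle$ for the average over $\theta$. Parseval's identity and this symmetry give
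\begin{align*}
S(x,y)&:=\sum_{q\ge0}p_q(x)p_q(y)=\big\langle x^{w}\,\overline{y^{w}}\big\rangle\\
&\phantom{:}=\frac{(xy)^{1/2}+(xy)^{-1/2}}2\,\big\langle (x/y)^{jv}\big\rangle .
\end{align*}
(Parseval's identity passes from $|z|=r$ to $|z|=1$ by bounded convergence. The case $x=y$ shows that the coefficients are square summable.)

Now apply the same formula to the pair $(x/y,1)$. Because $1^w$ is the constant $1$, it reads
\begin{equation*}
1=\frac{(x/y)^{1/2}+(x/y)^{-1/2}}2\,\big\langle (x/y)^{jv}\big\rangle .
\end{equation*}
Dividing gives $S(x,y)=\frac{1+xy}{x+y}$. By~\eqref{eq:dp} and the value of $d_0$,
\begin{equation*}
\sum_{q\ge0}d_q(x)d_q(y)=\frac{2xy\,(1+S(x,y))}{(1+x)(1+y)}=\frac{2xy}{x+y}.\qedhere
\end{equation*}
\end{proof}

\subsection{Convergence Rate of the Series}
\begin{lemma}\label{lem:tail}
For $0<x\le1$ and $N\ge1$,
\begin{equation*}
\sum_{q>N}d_q(x)^2\le\frac{x\log(1/x)}N .
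\end{equation*}
\end{lemma}
\begin{proof}
Put $a_q=\frac{\sqrt2\,x}{1+x}\,p_q(x)$ and $e_q=qa_q$. Then $a_q^2=d_q(x)^2$ for $q\ge1$ and $a_0^2=\frac12d_0(x)^2$, so $\sum_q a_q^2\le x$ by Lemma~\ref{lem:exact}. Recurrence~\eqref{eq:rec} becomes
\begin{equation}\label{eq:e}
e_{q+1}+e_{q-1}=2t\,a_q .
\end{equation}
The Tur\'an determinants $T_q=e_q^2-e_{q-1}e_{q+1}$ satisfy $T_0=0$ and
\begin{align*}
T_{q+1}-T_q&=e_{q+1}(e_{q+1}+e_{q-1})-e_q(e_{q+2}+e_q)\\
&=2t\,(e_{q+1}a_q-e_qa_{q+1})=2t\,a_qa_{q+1}.
\end{align*}
Summing and using Cauchy--Schwarz gives $T_q\le2|t|x$. Also $e_{q-1}e_{q+1}\le t^2a_q^2$, by~\eqref{eq:e} and the inequality $\alpha\beta\le(\frac{\alpha+\beta}2)^2$. Adding these two bounds,
\begin{equation*}
q^2a_q^2\le2|t|x+t^2a_q^2 .
\end{equation*}
Divide by $q^2$, sum over $q>N$, and use $\sum_{q>N}q^{-2}\le1/N$. With $\tau=|t|/N$, the result is
\begin{equation*}
\sum_{q>N}a_q^2\le(2\tau+\tau^2)\,x .
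\end{equation*}
If $\tau\le1$, this is at most $3\tau x$. If $\tau>1$, the left side is at most $x\le3\tau x$ anyway. Finally $3\tau\le\pi\tau=\log(1/x)/N$.
\end{proof}

\begin{theorem}\label{thm:main}
For all histograms $\bfx,\bfy$ with $n$ bins and all $N\ge1$,
\begin{equation*}
|K(\bfx,\bfy)-K_N(\bfx,\bfy)|\le\frac{\sqrt{H(\bfx)H(\bfy)}}N\le\frac{\log n}N .
\end{equation*}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:exact}, the error equals $\sum_i\sum_{q>N}d_q(x_i)d_q(y_i)$. By Lemma~\ref{lem:tail}, $\sum_i\sum_{q>N}d_q(x_i)^2\le H(\bfx)/N$, and likewise for $\bfy$. Apply Cauchy--Schwarz over the pairs $(i,q)$.
\end{proof}

\section{Dependence on the Number of Bins}
The argument in~\cite{LLS} suggests that a single $C$ serves for every $n$. The following example rules this out. It plays no part in the proof above.

\begin{proposition}\label{prop:lower}
Let $\bfu=(1/n,\ldots,1/n)$. If $n\ge81^{N+1}$, then $K(\bfu,\bfu)-K_N(\bfu,\bfu)\ge5/9$.
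\end{proposition}
\begin{proof}
Let $x=1/n$. On the circle $|z|=\frac13$, the Taylor series of $\arctan$ gives $|w|\le\frac2\pi\cdot\frac{|z|}{1-|z|^2}=\frac3{4\pi}<\frac14$, so $|x^w|^2\le\sqrt n$. Parseval's identity on this circle yields
\begin{equation*}
\sum_{q=0}^Np_q(x)^2\le9^N\sum_{q\ge0}9^{-q}p_q(x)^2\le9^N\sqrt n .
\end{equation*}
Since $d_q(x)^2\le4x^2p_q(x)^2$ for all $q\ge0$, we get $K_N(\bfu,\bfu)\le4\cdot9^N/\sqrt n\le4/9$. On the other hand, $K(\bfu,\bfu)=1$.
\end{proof}

For $n\ge81^2$, take $N=\lfloor\log_{81}n\rfloor-1$. Any constant $C$ that is valid for $n$ bins must then satisfy
\begin{equation*}
C\ge\tfrac59\big(\lfloor\log_{81}n\rfloor-1\big).
\end{equation*}
Thus the constant $\log n$ in Theorem~\ref{thm:main} is optimal up to an absolute factor as $n$ grows. It also follows that the single-bin bound $C\sqrt{xy}/N$ of~\cite[Lemma~1]{LLS} cannot hold with an absolute $C$, since summing it over the bins of $\bfu$ would contradict Proposition~\ref{prop:lower}. By Lemmas~\ref{lem:exact} and~\ref{lem:tail}, it does hold for $x,y\in(0,1]$ with $C=\sqrt{\log(1/x)\log(1/y)}$.

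\section{Conclusion}
The Chebyshev features are rescaled Taylor coefficients of $x^{(2/\pi)\arctan z}$. A reflection symmetry of this function gives the kernel, and the recurrence for its coefficients gives the rate. The resulting bound $(\log n)/N$ proves the theorem of Li, Lebanon and Sminchisescu for every number of bins, with an explicit constant whose order of growth cannot be lowered.

\end{document}
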